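# ONLINE CONVEX OPTIMIZATION WITH WARM STARTS: LOWER BOUNDS WITHOUT RANDOM SIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a warm start lies at a known distance $\varepsilon$ from the offline optimum, the minimax regret over $n$ rounds of $L$-Lipschitz convex losses has order $L\varepsilon\sqrt n$. The existing proof of the lower bound, like the textbook argument behind it, draws random signs and applies Khintchine's inequality. We give a deterministic proof that imports no result. The adversary compares the learner's mean action with a running sum and stops at an explicit time. The analysis consists of expanding one square and completing another. It covers every horizon, every admissible distance and every randomized learner, and it raises the constant from $1/8$ to $1/2$. The same losses give a one-paragraph proof that this rate cannot be attained uniformly when $\varepsilon$ is unknown.

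## 1 INTRODUCTION

A learner that starts close to the best decision should pay little regret. Anonymous (2027), which we call the source paper, quantifies this. Its main result (Theorem 3 and Corollary 1 there) concerns an interval of length $D$ with the warm start at its midpoint. For each revealed distance $\varepsilon\in[0,D/2]$, the minimax regret lies between $L\varepsilon\sqrt n/8$ and $L\varepsilon\sqrt n$. Its second headline result (Theorem 6 there) says that no learner attains a constant multiple of this rate at all distances without being told $\varepsilon$.

The upper bound is the usual analysis of online gradient descent (OGD), so the substance is in the lower bound. The standard approach samples a task from random signs and shows that the learner gains nothing on average. It then bounds the expected displacement of a random walk from below and extracts one task by averaging. The factor $\sqrt n$ comes from the random-walk estimate, which is usually cited.

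That estimate can be avoided. Let $S_i=y_1+\dots+y_i$ be the running sum of the adversary's signs. In each round, one of the two signs makes the learner's mean action no better than the forecast $S_{i-1}/\sqrt n$ under the linearized loss. The performance of this forecast is known exactly on every sequence, because

$$2\sum_{i=1}^m y_iS_{i-1}=S_m^2-m. \tag{1}$$

It remains only to stop at a time when the forecast has large regret.

**Contributions.**

- **A deterministic proof at prescribed distances.** We prove the main lower bound with constant $1/2$ (Theorem 2). The proof uses no random task, anti-concentration inequality, averaging step, barrier function or case split on the parity of $n$. It is given in full in Section B.1.
- **A direct proof that adaptation fails.** A learner whose regret is proportional to the unknown distance cannot move during the first half of a constant task. This gives the impossibility theorem (Theorem 3).
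- **Arbitrary domains.** The first argument determines the minimax regret within a factor of four for every domain, warm start and attainable distance (Proposition 1).

## 2 RELATED WORKS

**Random-sign lower bounds.** The link between regret and random walks goes back to Cover (1966). It underlies the textbook lower bounds for absolute and linear losses (Cesa-Bianchi & Lugosi, 2006; Orabona & Pál, 2018) and remains in current use (Qiao & Wu, 2026). The source paper adds a barrier to linear losses to fix the optimizer's distance.

The simplest earlier route we know uses classical absolute losses with an odd number of random targets $\pm\varepsilon$. This already removes the barrier, and we borrow these losses. It still needs $\mathbb E|S_m|\ge c\sqrt m$, which requires a separate argument, such as a fourth-moment computation with Hölder's inequality or an estimate of a central binomial coefficient. Our proof replaces the random task, this estimate, the averaging and the parity adjustment with a threshold rule and a stopping rule.

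**Deterministic adversaries.** Abernethy et al. (2008) obtain the $\sqrt n$ rate by choosing each gradient orthogonal to both the current action and the sum of past gradients. No such direction is available on an interval. Cutkosky & Boahen (2017) build hard unconstrained sequences by waiting for the learner's expected action to cross a threshold and then punishing it. We treat randomized learners as they do, and Theorem 3 follows their wait-and-punish pattern. Choosing an outcome so that a given bet does not gain is also a standard device in game-theoretic probability (Shafer & Vovk, 2001).

**Regret on prefixes.** The closest idea is due to Gofer & Mansour (2016). They show that suitably tuned potential-based forecasters, including OGD, have large regret on some prefix of every sequence with large quadratic variation. Our calculation for the forecast $S_{i-1}/\sqrt n$ is an elementary instance of this phenomenon. Harvey et al. (2023) stop a random walk at a square-root boundary to obtain the optimal anytime lower bound for two experts. What we add is the transfer from one forecaster to every learner, with a stopping rule that also forces a unique optimizer.

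**Comparator adaptation.** Streeter & McMahan (2012) use random signs to show that small regret at the origin forces larger regret elsewhere. The source paper carries this obstruction to a compact domain by appending anchoring losses and letting the anchor tend to the warm start. Theorem 3 keeps that limiting idea and removes the averaging over sign sequences.

## 3 ONE-TASK SETUP

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, and let $h\in\mathcal K$ be the warm start. A task is a fixed sequence of convex $L$-Lipschitz losses $\ell_1,\dots,\ell_n$. In round $i$ the learner chooses $w_i\in\mathcal K$. It then sees $\ell_i$ and a subgradient $g_i$ at $w_i$ of norm at most $L$. With $F=\sum_i\ell_i$, the regret and the warm-start distance are

$$r_n=\sum_{i=1}^n\ell_i(w_i)-\min_{\mathcal K}F,\qquad \varepsilon=\operatorname{dist}\Big(h,\ \arg\min_{\mathcal K}F\Big).$$

The learner knows $\mathcal K,h,L,n$ and may randomize. All expectations below are over its own randomness. For learners that are also told $\varepsilon$, let $\mathfrak R^\star(\varepsilon)$ be the infimum over learners of the supremum of $\mathbb E[r_n]$ over tasks at distance exactly $\varepsilon$.

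## 4 KNOWN DISTANCE

We first record the classical upper bound, which is proved in Section B.2 for completeness.

**Theorem 1 (OGD; Zinkevich, 2003).** *If some optimizer lies within $q>0$ of the initial point, projected OGD with step size $q/(L\sqrt n)$ satisfies $r_n\le Lq\sqrt n$.*

The next statement is Theorem 3 of the source paper with a constant four times as large.

**Theorem 2 (Lower bound at a prescribed distance).** *Let $\mathcal K=[-D/2,D/2]$, $h=0$, $n\ge1$ and $\bar\varepsilon\in[0,D/2]$. For every possibly randomized learner, even one that is told $\bar\varepsilon$, there is a fixed task with $\varepsilon=\bar\varepsilon$ on which*

$$\mathbb E[r_n]\ge\frac{L\bar\varepsilon\sqrt n}{2}.$$

*Proof idea.* Scale so that $L=\bar\varepsilon=1$. Play the loss $|w-y_i|$, where $y_i=1$ if $\mathbb E[w_i]\le S_{i-1}/\sqrt n$ and $y_i=-1$ otherwise. By (1), the expected regret after $m$ rounds is at least

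$$\frac{\sqrt n}{2}+\frac{m-(\sqrt n-|S_m|)^2}{2\sqrt n}.$$

This expression dictates when to stop: switch to zero losses as soon as $|S_m|+\sqrt m\ge\sqrt n$. That cannot first happen at a tie, so the unique optimizer is the majority sign, at distance exactly one.

**Corollary 1 (Minimax regret with known distance).** *In the setting of Theorem 2, for every $\varepsilon\in[0,D/2]$,*

$$\tfrac12L\varepsilon\sqrt n\le\mathfrak R^\star(\varepsilon)\le L\varepsilon\sqrt n.$$

## 5 UNKNOWN DISTANCE

A learner that is not told $\varepsilon$ must act in the same way on two tasks for as long as their losses agree. Comparing tasks with one change of target is enough to rule out the rate of Corollary 1.

**Theorem 3 (No uniform adaptation).** *Let $\mathcal K=[-D/2,D/2]$ with $D>0$, let $h=0$, and fix $n\ge1$. Suppose a possibly randomized learner, given neither $\varepsilon$ nor an optimizer, satisfies $\mathbb E[r_n]\le CL\varepsilon\sqrt n$ on every task with $\varepsilon\in(0,D/4]$. Then $C\ge\sqrt n/2$. In particular, no finite $C$ works at all horizons.*

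*Proof idea.* Repeat the loss $L|w-D/4|$. During the first half of the task, the remaining rounds could still move the optimizer to an arbitrarily small $\delta>0$. The guarantee therefore keeps the learner at $0$, where it pays $LD/4$ per round.

The last sentence of the theorem is Theorem 6 of the source paper, whose proof implicitly gives $C\ge\sqrt n/8$ for even $n$. Staying at $h$ achieves $C=\sqrt n$, so Theorem 3 is tight within a factor of two.

## 6 EXTENSION: ARBITRARY DOMAINS

The proof of Theorem 2 needs only two feasible points at the prescribed distance from $h$. The largest possible separation of such points determines the rate.

**Proposition 1 (General domains and warm starts).** *Suppose $\Sigma=\{u\in\mathcal K:\|u-h\|=\varepsilon\}$ is nonempty, and let $\Delta$ be its diameter. Then*

$$\tfrac14L\Delta\sqrt n\le\mathfrak R^\star(\varepsilon)\le L\min\{\varepsilon,\Delta\}\sqrt n.$$

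Corollary 1 is an instance with $\Delta=2\varepsilon$.

## 7 LIMITATIONS AND CONCLUSION

The known-distance lower bound follows from the triangle inequality and the expansion of a square. The constant $1/2$ is not optimal: absolute losses with random signs and the sharp Khintchine inequality give $1/\sqrt2$ for odd $n$. Our task is also built from the learner's mean actions, whereas random signs give one distribution that is hard for all learners. The theorem does not require such a distribution, but the source paper's high-probability extension uses one. We do not revisit that extension or the strongly convex and bandit results.

## A NOTATION AND A PROOF TOOL

Norms are Euclidean. Every nonzero loss we construct has the form $L\|w-p\|$ for a target $p\in\mathcal K$, so it is convex and $L$-Lipschitz. The subgradient reported to the learner is the gradient where it exists and zero at $p$. The law of $w_i$ is thus determined by the learner's inputs and $\ell_1,\dots,\ell_{i-1}$.

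**Majority rule.** *If more than half of the targets $p_1,\dots,p_m$ equal $p$, then $p$ is the unique minimizer of $\sum_i\|w-p_i\|$.*

To see this, pair each target other than $p$ with its own copy of $p$. By the triangle inequality, $w=p$ minimizes the loss of each pair. At least one copy of $p$ is left over, and its loss vanishes only at $p$.

## B PROOFS

### B.1 Lower Bound at a Prescribed Distance

*Proof of Theorem 2.* If $\bar\varepsilon=0$, repeat the loss $L|w|$. Otherwise measure actions in units of $\bar\varepsilon$ and losses in units of $L\bar\varepsilon$. Then $L=\bar\varepsilon=1$ and $[-1,1]\subseteq\mathcal K$.

**Step 1: Build the task.** Starting from $S_0=0$, define recursively

$$y_i=\begin{cases}+1,&\text{if }\mathbb E[w_i]\le S_{i-1}/\sqrt n,\\-1,&\text{otherwise,}\end{cases}\qquad \ell_i(w)=|w-y_i|,\qquad S_i=S_{i-1}+y_i.$$

Stop at the first $m$ with $|S_m|+\sqrt m\ge\sqrt n$, and let all later losses be zero. Clearly $1\le m\le n$. Each $\mathbb E[w_i]$ is a number determined by the earlier losses, so the task is fixed and does not depend on the learner's random choices.

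**Step 2: Locate the optimizer.** If $S_m=0$, then

$$|S_{m-1}|+\sqrt{m-1}=1+\sqrt{m-1}\ge\sqrt m\ge\sqrt n,$$

and we would have stopped earlier. Hence $S_m\ne0$. By the majority rule, the unique optimizer is $\operatorname{sign}(S_m)$, so $\varepsilon=1$. It pays $2$ in each of the $(m-|S_m|)/2$ minority rounds, for a total of $m-|S_m|$.

**Step 3: Sum the regret.** For $i\le m$, the inequality $|w-y_i|\ge1-y_iw$ and the choice of $y_i$ give

$$\mathbb E[\ell_i(w_i)]\ge1-y_i\,\mathbb E[w_i]\ge1-\frac{y_iS_{i-1}}{\sqrt n}.$$

Sum over $i\le m$ using $2y_iS_{i-1}=S_i^2-S_{i-1}^2-1$, and subtract the optimizer's loss:

$$\mathbb E[r_n]\ge|S_m|-\frac{S_m^2-m}{2\sqrt n}=\frac{\sqrt n}{2}+\frac{m-(|S_m|-\sqrt n)^2}{2\sqrt n}.$$

Stopping at $m$ gives $|S_m|-\sqrt n\ge-\sqrt m$. Not stopping at $m-1$ gives $|S_{m-1}|<\sqrt n$, and so $|S_m|-\sqrt n<1\le\sqrt m$. The last fraction is therefore nonnegative. □

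### B.2 Upper Bound and Minimax Regret

*Proof of Theorem 1.* Let $u$ be an optimizer with $\|w_1-u\|\le q$. OGD takes $w_{i+1}$ to be the projection of $w_i-\eta g_i$ onto $\mathcal K$, and projection does not increase the distance to $u$. With convexity this gives

$$\ell_i(w_i)-\ell_i(u)\le\langle g_i,w_i-u\rangle\le\frac{\|w_i-u\|^2-\|w_{i+1}-u\|^2}{2\eta}+\frac{\eta L^2}{2}.$$

Summing with $\eta=q/(L\sqrt n)$ yields $r_n\le q^2/(2\eta)+\eta nL^2/2=Lq\sqrt n$. □

*Proof of Corollary 1.* Theorem 2 gives the left inequality. For the right inequality, apply Theorem 1 from $h$ with $q=\varepsilon$, or stay at $h$ if $\varepsilon=0$. □

### B.3 No Uniform Adaptation

*Proof of Theorem 3.* Put $a=D/4$ and run the learner on the constant task $\ell_i(w)=L|w-a|$. We show by induction that $w_i=0$ almost surely for every $i\le\lceil n/2\rceil$.

Fix such an $i$ and assume the claim for all earlier rounds. For $\delta\in(0,a)$, change the losses in rounds $i,\dots,n$ to $L|w-\delta|$. This leaves the law of $w_1,\dots,w_i$ unchanged. The changed rounds form a strict majority, so the new task has unique optimizer $\delta$. Against this optimizer, each round before $i$ contributes regret $L\delta$, and each round after $i$ contributes a nonnegative amount. Hence

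$$L\,\mathbb E|w_i-\delta|\le\mathbb E[r_n]\le CL\delta\sqrt n.$$

Letting $\delta\to0$ gives $\mathbb E|w_i|=0$, which completes the induction.

On the constant task, which has distance $a$, the expected regret is therefore at least $Lan/2$. The assumed bound $CLa\sqrt n$ forces $C\ge\sqrt n/2$. □

### B.4 Arbitrary Domains

*Proof of Proposition 1.* Every task at distance $\varepsilon$ has an optimizer in $\Sigma$. If $\Sigma=\{u\}$, playing $u$ gives zero regret, and no learner has negative regret on the repeated loss $L\|w-u\|$. So assume $\Delta>0$. Theorem 1, started at $h$ with $q=\varepsilon$ or at a point of $\Sigma$ with $q=\Delta$, gives the upper bound.

For the lower bound, compactness provides two points of $\Sigma$ at distance $\Delta$. Translate and rescale so that $L=1$ and these points are $\pm v$ with $\|v\|=1$. Run the construction of Section B.1 with $\mathbb E\langle w_i,v\rangle$ in place of $\mathbb E[w_i]$ and with $\ell_i(w)=\|w-y_iv\|$.

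Step 2 shows that the unique optimizer is $\operatorname{sign}(S_m)v$, which is one of the two chosen points, and that its loss is $m-|S_m|$. Step 3 applies unchanged because

$$\|w-y_iv\|\ge\langle y_iv-w,\ y_iv\rangle=1-y_i\langle w,v\rangle.$$

The expected regret is thus at least $\sqrt n/2$ in units of $L\Delta/2$. □
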